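\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}

\title{A Note on the Limits of Converting Between\\ High-Probability and In-Expectation Guarantees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A bound on the excess risk may hold with high probability or in expectation, and the generic ways to pass between the two lose part of the rate. One may hope to avoid this loss by changing the learner. We show that for fast rates this is impossible in general. Our main tool is that, almost up to the scale $n^{-1/2}$, the attainable distributions of the excess risk can be prescribed nearly at will, even if the loss is bounded and every data distribution is allowed. Suppose for example that for each $\delta$ some learner has excess risk at most $\frac{1}{\delta n}$ with probability $1-\delta$. In the worst case the best expected excess risk is then of order $n^{-1/2}$ under the witness condition, $n^{-3/4}$ for bounded losses, and $\frac{\ln n}{n}$ if one learner works for all $\delta$. This answers a question of Mey. In the other direction we give a problem on which no learner improves on Markov's Inequality by more than a constant, over a polynomial range of confidence levels.
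\end{abstract}

\section{Introduction}
The excess risk of a learner is a random variable, and learning theory bounds either its quantiles or its mean. \citet{mey} studies how one kind of bound turns into the other. He shows that under the $(u,c)$-witness condition of \citet{gm}, a bound $\epsilon\le u$ that holds with probability $1-\delta$ gives the in-expectation bound
\begin{equation}\label{eq:mey}
\tfrac1c\left[\epsilon+(u-\epsilon)\delta\right].
\end{equation}
After optimizing $\delta$, the rate $\frac{1}{\delta n}$ becomes $n^{-1/2}$ and the rate $\frac{\ln(1/\delta)}{n}$ becomes $\frac{\ln n}{n}$. He asks if the first of these losses is necessary. For the converse he uses Markov's Inequality, and asks when the mean also controls convex functions of the excess risk.

If one learner satisfies the bound for all $\delta$, then integrating its tail improves on \eqref{eq:mey}. Many learners, however, are tuned to $\delta$, for example those obtained by boosting the confidence \citep{ssss,mehta}. Such tuning can be necessary, as \citet{dllo} show for mean estimation and \citet{mourtada} for estimation in relative entropy. Tuned learners have no common tail to integrate, while \eqref{eq:mey} still applies to them. Their best guarantees are the minimax quantiles of \citet{mvs}, who bound the minimax risk from below by these quantiles. We ask how large the minimax risk can be, given the quantiles. In the other direction, \citet{audibert} and \citet{oig} exhibit learners that are optimal in expectation and have poor tails, but in both settings a different learner has optimal tails. \citet{mourtada} proves a logarithmic gap that holds for all learners, with an unbounded loss.

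Our lower bounds hold for all learners, and each is realized by a single problem at all large sample sizes. The table gives the worst case of the best expected excess risk in Mey's two examples, for $c=1$ and large $n$.
\begin{center}
\begin{tabular}{lcc}
\toprule
High-probability bound & $\frac{1}{\delta n}$ & $\frac{\ln(1/\delta)}{n}$\\
\midrule
Tuned learners, witness condition & $2\sqrt{u/n}-1/n$ & $(1+o(1))\frac{\ln n}{n}$\\[2pt]
Tuned learners, loss in $[0,1]$ & $\Theta(n^{-3/4})$ & $(\frac12+o(1))\frac{\ln n}{n}$\\[2pt]
One learner for all $\delta$, either assumption & $\Theta(\frac{\ln n}{n})$ & $O(\frac1n)$\\
\bottomrule
\end{tabular}
\end{center}
The first row is what \eqref{eq:mey} gives, so for tuned learners that bound is exact. Our main technical result, Theorem \ref{thm:lottery}, shows that for bounded losses such gaps need no restriction on the data distribution if improper learners are allowed. For a general high-probability bound $\epsilon(\delta,n)$ in the fast regime, the best conversion turns out to be \eqref{eq:mey} with $u$ replaced by about $n^{-1/2}$.

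\section{Preliminaries}
A \emph{learning problem} consists of a data space $\mathcal Z$, a set $\mathcal H$ of predictors, a reference class $\mathcal F\subseteq\mathcal H$, a loss $l:\mathcal H\times\mathcal Z\to[0,\infty)$ and a family $\mathcal P$ of distributions on $\mathcal Z$. For $\mathbb P\in\mathcal P$ the risk is $R(h):=\E_{z\sim\mathbb P}[l(h,z)]$ and the excess risk is $X_h:=R(h)-\inf_{f\in\mathcal F}R(f)$. The problem is \emph{proper} if $\mathcal H=\mathcal F$, \emph{bounded} if the loss lies in $[0,1]$, and \emph{distribution-free} if $\mathcal P$ contains all distributions on $\mathcal Z$. A learner maps $n$ i.i.d.\ examples to $\mathcal H$, and may be randomized. We write $X$ for the excess risk of its output, $I(\cdot)$ for an indicator, $x_+:=\max\{x,0\}$ and $[N]:=\{1,\dots,N\}$.

\subsection{High-Probability and In-Expectation}
A \emph{profile} is a function $\epsilon(\delta,n)\ge\frac{\ln(1/\delta)}{n}$ on $(0,\frac12]\times\mathbb N$ that is non-increasing in both arguments, and for which $n\epsilon(\delta,n)$ is non-decreasing in $n$. Both examples above are profiles. A problem \emph{admits} $\epsilon$ if for all $n$ and $\delta\le\frac12$ there is a learner with
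\[
P(X>\epsilon(\delta,n))\le\delta\qquad\text{for all }\mathbb P\in\mathcal P .
\]
It admits $\epsilon$ \emph{uniformly} if the learner can be chosen independently of $\delta$. \citet{mey} states his assumption in the uniform way, but his proof uses only one value of $\delta$. We treat both versions. The best in-expectation guarantee is
\[
\Gamma(n):=\inf_{\text{learners}}\ \sup_{\mathbb P\in\mathcal P}\E[X].
\]

Besides the inequalities of Hoeffding, Azuma and Sauer we use that multinomial counts $N_i$ are negatively associated \citep{jp}. In particular, if the functions $g_i\ge0$ are non-increasing, then
\begin{equation}\label{eq:na}
\E\Big[\prod_i g_i(N_i)\Big]\le\prod_i\E[g_i(N_i)].
\end{equation}

\section{Lotteries Give Learning Problems}
Think of a distribution on $[0,r]$ as a \emph{lottery} for the excess risk. We fix a menu of lotteries for each sample size, and build a problem in which a learner can play any lottery on the menu and can do essentially nothing better.

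\begin{theorem}\label{thm:lottery}
For every $\eta\in(0,\frac12]$ there is a $k_0\ge3$ with the following property. Set $r_k:=\eta^4/(72\sqrt{k\ln k})$, and for each $k\ge k_0$ let $\mathcal M_k$ be a non-empty set of at most $k$ distributions on $[0,r_k]$. Then there is a bounded distribution-free problem such that:
\begin{enumerate}
\item[(a)] For every $n$ and every choice of lotteries $\nu_k\in\mathcal M_k$, $k\ge k_0$, there is a learner with the following guarantee. For each $\mathbb P$ there is a $k\ge k_0$ such that for all $s,t\ge0$
\[
P(X>s+t)\le e^{-ns/\eta}+I\big(k\ge(1-\eta)n\big)\big[\nu_k((t,\infty))+\rho_k\big],
\]
where $\rho_k=0$ if $\nu_k$ is a point mass and $\rho_k=k^{-3}$ otherwise.
\item[(b)] Let $k\ge k_0$ and let $\psi:\mathbb R\to[-1,1]$ be non-decreasing with $\psi(0)\ge0$. Every learner that uses at most $k$ examples satisfies
\[
\sup_{\mathbb P}\E[\psi(X+k^{-2})]\ge(1-\eta)\min_{\nu\in\mathcal M_k}\int\psi\,d\nu-k^{-2}.
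\]
\end{enumerate}
\end{theorem}
Taking for $\psi$ the identity, clipped to $[-1,1]$, we get for $n\ge k_0$
\begin{equation}\label{eq:mean}
\Gamma(n)\ge(1-\eta)\min_{\nu\in\mathcal M_n}\int\theta\,\nu(d\theta)-2n^{-2}.
\end{equation}

The idea is to offer for each lottery many predictors whose excess risks are drawn from it, and whose losses are too noisy for the sample to tell them apart. The difficulty is that $\mathbb P$ is arbitrary, so the noise need not average out. If $\mathbb P$ has weights $p_i$, the noise shifts a typical risk by about $\|p\|_2$. We therefore reward the learner for memorizing its sample. For small weights this gains about $n\|p\|_2^2$, and $\|p\|_2-n\|p\|_2^2\le\frac{1}{4n}$ for every $p$. To combine all sample sizes in one problem we use the polynomial threshold scheme of \citet{shamir}. Large label spaces that favor improper learners also appear in \citet{ds}, and our use of \eqref{eq:na} follows the analysis of the missing mass by \citet{mo}.

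\begin{proof}
\emph{The problem.} Set $\sigma:=\eta^3/2$, so that $r_k=\eta\sigma/(36\sqrt{k\ln k})$. At scale $k$ let $N:=k^6$. For $\nu\in\mathcal M_k$ a \emph{$\nu$-column} is the following random vector in $\mathbb R^N$. Draw $\theta\sim\nu$. If $\nu$ is a point mass, all entries equal $\theta$. Otherwise the entries are, given $\theta$, i.i.d.\ in $\{-\sigma,\sigma\}$ with mean $\theta$. Let $Y$ be a matrix with independent columns, consisting of $k^{20}$ $\nu$-columns for each $\nu\in\mathcal M_k$. Write $\mathcal C_k$ for the set of its at most $k^{21}$ column indices, and $\theta_j$ for the parameter of column $j$.

Call a possible value of $Y$ \emph{balanced} if, for every $\nu$ and every set $A=\{y:\langle a,y\rangle>b\}$, the fraction of its $\nu$-columns in $A$ exceeds the probability that a fresh $\nu$-column lies in $A$ by at most $k^{-3}$. By Sauer's lemma these sets cut out at most $2^{(N+1)^2}$ subsets of $\{-\sigma,\sigma\}^N$. Hoeffding's Inequality thus gives
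\begin{equation}\label{eq:balanced}
P(Y\text{ is not balanced})\le k\,2^{(k^6+1)^2}e^{-2k^{14}}.
\end{equation}

A data point is a tuple $z=(k,i,v,y)$ with $k\ge k_0$, $i\in[k^6]$, $v\in\mathbb R$ and $y\in[-\sigma,\sigma]^{\mathcal C_k}$. We call $(k,i,v)$ its \emph{tag}. For each $k$, each real polynomial $g$ of degree at most $k$ and each balanced $Y$ with rows $Y_i$, let
\[
T:=\{(k,i,g(i),Y_i):i\in[N]\}.
\]
The class $\mathcal F$ consists of one predictor $f_T$ for each such $T$, with loss $\frac12$ on $T$ and loss $1$ elsewhere. The set $\mathcal H$ contains in addition all pairs $h=(U,(j_k)_{k\ge k_0})$, where $U$ is a finite set of tags and $j_k\in\mathcal C_k$. The loss of $h$ at $(k,i,v,y)$ is $0$ if the tag lies in $U$, and $\frac12+y_{j_k}$ otherwise.

\emph{Part (a).} The learner draws each $j_k$ uniformly among the indices of the $\nu_k$-columns, independently of the sample. It puts all observed tags into $U$. For any $k+1$ observed tags of scale $k$ with distinct $i$, it also adds all $N$ tags $(k,i,g(i))$ of the polynomial $g$ of degree at most $k$ that interpolates them.

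Fix $\mathbb P$. We have $R(f_T)=1-\mathbb P(T)/2$, and the total mass of scale $k$ tends to zero as $k\to\infty$. So there is a scale $k$ within which the infimum of $R$ over $\mathcal F$ is approached. Then $X$ is an increasing limit of variables $D:=R(h)-R(f_T)$ with deterministic sets $T$ of scale $k$, and it suffices to prove the bound for each such $D$. Note that outside $T$ the loss of $h$ is smaller than that of $f_T$ by at least $\frac14$.

Suppose first that $k<(1-\eta)n$. Let $m$ be the mass of the points of $T$ whose tag is not in $U$. Then $D\le\sigma-(1-m)/4\le\sigma$. If $D>0$, then $m>1-4\sigma>0$, so the sample contains at most $k$ distinct points of $T$. In this case more than $\eta n$ draws have the following property: the draw is not a new point of $T$, although the points of $T$ not seen before it have mass more than $1-4\sigma$. Given the earlier draws, a draw has this property with probability at most $4\sigma\le\eta/2$. By the Azuma--Hoeffding Inequality, $P(D>0)\le e^{-n\eta^2/2}=e^{-n\sigma/\eta}$. As $D\le\sigma$, we get $P(D>s)\le e^{-ns/\eta}$ for all $s\ge0$.

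Now suppose that $k\ge(1-\eta)n$. Let $p_i$ be the mass of the $i$-th point of $T$, and let $S$ be the set of $i$ for which this point is in the sample. Then
\begin{equation}\label{eq:D}
D\le\sum_{i\notin S}p_iY_{ij_k}-\frac12\sum_{i\in S}p_i .
\end{equation}
If $\nu_k$ is a point mass at $\theta$, then $D\le\theta$ and we are done. Otherwise note that, given the sample, the right hand side of \eqref{eq:D} is an affine function of column $j_k$. As $Y$ is balanced, we may replace this column by a fresh $\nu_k$-column at a cost of $k^{-3}$ in probability. Write its entries as $\theta+2\sigma\xi_i$. Given $\theta$, the $\xi_i\in[-1,1]$ are independent and centered. Since $\theta\ge0$ and $2\sigma\le\frac12$, the right hand side is now at most $\theta+2\sigma W$, where
\[
W:=\sum_{i\notin S}p_i\xi_i-\sum_{i\in S}p_i .
\]
With $x_i:=np_i$ we have
\begin{align}
\E[e^{nW}]&\le\E\Big[\prod_{i\notin S}\cosh x_i\prod_{i\in S}e^{-x_i}\Big]\label{one}\\
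&\le\prod_i\big[e^{-x_i}\cosh x_i+(1-e^{-x_i})e^{-x_i}\big]\label{two}\\
&=\prod_i\big[1-\tfrac12(1-e^{-x_i})^2\big]\le1.\nonumber
\end{align}
Step \eqref{one} uses $\E[e^{x\xi_i}\mid\theta]\le\cosh x$. Step \eqref{two} uses \eqref{eq:na}, together with $P(i\notin S)\le e^{-x_i}$ and $\cosh x_i\ge e^{-x_i}$. Hence $P(2\sigma W>s)\le e^{-ns/(2\sigma)}\le e^{-ns/\eta}$, and adding $P(\theta>t)$ proves (a).

\emph{Part (b).} We may assume that the learner gets exactly $k$ examples. Draw the random matrix $Y$ of scale $k$, and independently a polynomial $g$ with $k+1$ i.i.d.\ standard Gaussian coefficients. Define $T$ as above, whether or not $Y$ is balanced, and let $\mathbb P$ be uniform on $T$. Let $G$ be the event that $Y$ is balanced and that each column $j$ has average at least $\theta_j-k^{-2}/2$. The second requirement fails with probability at most $k^{21}e^{-k^2/2}$. With \eqref{eq:balanced} we get $P(G^c)\le k^{-2}$ if $k_0$ is large. On $G$ the infimum of $R$ over $\mathcal F$ equals $\frac12$.

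Let $S$ be the set of observed indices $i$. Since $|S|\le k$, each value $g(i)$ with $i\notin S$ has a non-degenerate Gaussian law given the sample. So, almost surely, the finite set that defines the output contains no unobserved tag or point of $T$. If the output is a pair, let $J$ be its column index at scale $k$. The observed points have mass at most $k^{-5}\le k^{-2}/2$, and so on $G$
\begin{equation}\label{eq:theta}
X\ge\theta_J-k^{-2}.
\end{equation}
If the output lies in $\mathcal F$, then $X\ge\frac12-k^{-5}$ on $G$, and \eqref{eq:theta} holds with any fixed $J$.

It remains to show that the sample does not help to choose $J$. In this step we do not condition on $G$. Let $E$ be the event that $|\sum_{i\in S}Y_{ij}|\le8\sigma\sqrt{k\ln k}$ for all $j$. It is determined by the sample. Given $S$ and $\theta_j$, the mean of this sum lies between $0$ and $kr_k\le\sigma\sqrt{k\ln k}$, so $P(E^c)\le 2k^{21}k^{-49/2}\le2k^{-3}$. Consider a $\nu$-column $j$ for which $\nu$ is not a point mass. The posterior of $\theta_j$ has a density with respect to $\nu$ that is proportional to
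\[
\Lambda(\theta):=\prod_{i\in S}\big(1+\theta Y_{ij}/\sigma^2\big).
\]
Using $|\ln(1+x)-x|\le x^2$ for $|x|\le\frac12$, we find on $E$ that
\[
|\ln\Lambda(\theta)|\le\frac{8r_k\sqrt{k\ln k}}{\sigma}+\frac{kr_k^2}{\sigma^2}\le\frac\eta4
\qquad\text{for all }\theta\in[0,r_k].
\]
So on $E$ the posterior of $\theta_j$ is at least $e^{-\eta/2}\nu$. This is trivially true for point masses as well. As $J$ depends only on the sample and the learner's own randomness, and $\psi\ge0$ on $[0,r_k]$, we get for large $k_0$
\[
\E[\psi(\theta_J)]\ge(1-2k^{-3})e^{-\eta/2}\min_{\nu}\int\psi\,d\nu\ge(1-\eta)\min_\nu\int\psi\,d\nu .
\]
The event $G$ is decided before the sample is drawn. By \eqref{eq:theta} the supremum in (b) is therefore at least $\E[\psi(\theta_J)\mid G]\ge\E[\psi(\theta_J)]-P(G^c)$.
\end{proof}

\section{What High-Probability Implies In-Expectation}
We now determine how large $\Gamma(n)$ can be for a problem that admits a given profile.

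\paragraph{The Witness Condition}
Consider a proper problem with risk minimizer $f^*$, and set $L_f(z):=l(f,z)-l(f^*,z)$. For $u>0$ and $c\in(0,1]$ the $(u,c)$-witness condition \citep{gm} requires that
\[
\E[L_f\, I(L_f\le u)]\ge c\,\E[L_f]\qquad\text{for all }f\in\mathcal F,\ \mathbb P\in\mathcal P .
\]
The left hand side is at most $u$, so every excess risk is at most $B:=u/c$. The next theorem shows that the condition is of no further use for a conversion. Its upper bounds are elementary, and the point is that they are attained. Set $\bar\epsilon(\delta,n):=\min\{B,\epsilon(\min\{\delta,\frac12\},n)\}$ and $\bar\epsilon(0,n):=B$.

\begin{theorem}\label{thm:witness}
Let a proper problem fulfill the $(u,c)$-witness condition. If it admits the profile $\epsilon$, then
\begin{equation}\label{eq:tuned}
\Gamma(n)\le\inf_{0<\delta\le1/2}\big[(1-\delta)\bar\epsilon(\delta,n)+\delta B\big].
\end{equation}
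If it admits $\epsilon$ uniformly, then
\begin{equation}\label{eq:uniform}
\Gamma(n)\le\int_0^1\bar\epsilon(\delta,n)\,d\delta .
\end{equation}
For all $u$, $c$ and $\epsilon$, and for each of the two bounds, there is such a problem for which equality holds for all $n$.
\end{theorem}
\begin{proof}
The upper bounds follow from $X\le B$, in the second case by integrating the quantiles of $X$. For the examples define functions $Q_{\delta,k}$ on $[0,1)$. In the case of \eqref{eq:tuned} let $Q_{\delta,k}(v)$ equal $B$ for $v<\delta$ and $\bar\epsilon(\delta,k)$ otherwise. In the case of \eqref{eq:uniform} let $Q_{\delta,k}(v):=\bar\epsilon(v,k)$. In both cases the bound to be attained is $\inf_\delta\int Q_{\delta,n}$.

The distributions are indexed by $\omega=(k,q,g,s)$, where $k\in\mathbb N$, $q\in(0,1)$, $s\in[0,1)$ and $g$ is a polynomial of degree at most $k$. With probability $1-q$ an example is an \emph{ordinary} point $(k,x,g(x))$, with $x$ uniform on $[0,1]$. With probability $q$ it is the \emph{rare} point $\omega$. The class $\mathcal F$ consists of all polynomials and all pairs $(\delta,w)\in(0,\frac12]\times[0,1)$. Set
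\[
e(\delta,w):=(1-q)\,Q_{\delta,k}\big((w+s)\bmod1\big),\qquad e(g'):=(1-q)B\quad\text{for polynomials }g'\ne g.
\]
At an ordinary point $(k,x,y)$ the polynomials through $(x,y)$ have loss $0$, and all other predictors have loss $u$. At $\omega$ the polynomial $g$ has loss $(1-q)u/q$, and each $f\ne g$ has loss $e(f)/q$. Then $f^*=g$ and $X_f=e(f)$ for $f\neq g$.

For $f\ne g$ we have $L_f=u$ at almost all ordinary points. So $\E[L_fI(L_f\le u)]$ equals either $e(f)$ or $(1-q)u$. Both are at least $c\,e(f)$, which is the witness condition.

If the sample contains the rare point, or if $n>k$, the learner can identify $g$. Otherwise it outputs $(\delta,w)$ with $w$ uniform, and with probability at least $1-\delta$ its excess risk is at most $\epsilon(\delta,k)\le\epsilon(\delta,n)$. In the case of \eqref{eq:uniform} it may output $(\frac12,w)$ for every $\delta$.

For the lower bound take $k=n$, a uniform $s$, and independently a polynomial $g$ with i.i.d.\ Gaussian coefficients. With probability $(1-q)^n$ all examples are ordinary. Given this event, the output of any learner is independent of $s$ and almost surely different from $g$. Thus $\Gamma(n)\ge(1-q)^{n+1}\inf_\delta\int Q_{\delta,n}$, and we let $q\to0$.
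\end{proof}

\paragraph{Bounded Losses}
A bounded loss gives more than a bounded excess risk, because a failure of size much larger than $n^{-1/2}$ can be detected on held-out data. The next theorem shows that this is nearly all it gives. Part (a) is a penalized variant of boosting the confidence \citep{ssss,mehta}.

\begin{theorem}\label{thm:bounded}
For every $\eta\in(0,1)$ there are $b,C>0$ such that for every profile $\epsilon$:
\begin{enumerate}
\item[(a)] Every bounded problem that admits $\epsilon$ satisfies, for all $n$ and $\delta\le\frac12$,
\[
\Gamma(n)\le(1+\eta)\epsilon(\delta,n)+C\delta\big(\epsilon(\delta,n)+n^{-1/2}\big).
\]
\item[(b)] There is a bounded distribution-free problem that admits $\epsilon$ and satisfies, for all large $n$,
\[
\Gamma(n)\ge(1-\eta)\min\Big\{r,\ \inf_{0<\delta\le1/2}\big[\epsilon(\delta,n)+\delta r\big]\Big\},\qquad r:=\frac{b}{\sqrt{n\ln n}} .
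\]
\end{enumerate}
\end{theorem}
\begin{proof}
\emph{Part (a).} Write $\epsilon=\epsilon(\delta,n)$ and $\beta:=\eta/8$. Since $\Gamma(n)\le\epsilon+\delta$, we may assume that $n$ is large in terms of $\eta$. Take disjoint parts of the sample of sizes $n_0:=\lceil(1-2\beta)n\rceil$ and $n_i:=\lfloor\beta n/(2i^2)\rfloor$ for $1\le i\le K:=\lfloor n^{1/3}\rfloor$, and a validation part of size $v:=\lfloor\beta n/2\rfloor$. On part $i$ run the learner for level $\delta$ to get $h_i$. Call $h_i$ \emph{good} if $X_{h_i}\le\epsilon_i:=\epsilon(\delta,n_i)$, and \emph{bad} otherwise. By the definition of a profile, $\epsilon_0\le(1+\eta/2)\epsilon$ and $\epsilon_i\le4i^2\epsilon/\beta$ for $i\ge1$.

Set $\tau_i:=\kappa i/\sqrt v$ and $w_i:=e^{-\kappa^2i^2/2}$, with $\kappa$ so large that $\sum_{i\ge1}4i^2w_i/\beta\le\eta/2$. Output the $h_i$ that minimizes $\hat R(h_i)+\tau_i$, where $\hat R$ is the validation risk. Let $D_{ij}:=R(h_i)-R(h_j)-\hat R(h_i)+\hat R(h_j)$. If $h_i$ is selected, then $X\le X_{h_j}+\tau_j+D_{ij}-\tau_i$ for all $j$. Given the candidates, Hoeffding's Inequality yields
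\[
P(D_{ij}>\tau_i)\le w_i,\qquad\E[(D_{ij}-\tau_i)_+]\le2w_i/\sqrt v .
\]
If $h_0$ is good, then
\[
X\le\epsilon_0+\sum_{i\ge1}\big[\epsilon_iI(D_{i0}>\tau_i)+I(h_i\text{ is bad})(D_{i0}-\tau_i)_+\big].
\]
The right hand side is non-negative and has mean at most $(1+\eta)\epsilon+2\delta/\sqrt v$. The first good candidate is $h_j$, $j\ge1$, with probability at most $\delta^j$, and then $X\le\epsilon_j+\tau_j+\sum_{i\ge0}(D_{ij}-\tau_i)_+$. These events contribute at most
\[
\sum_{j\ge1}\delta^j\big(\epsilon_j+\tau_j+4/\sqrt v\big)\le C'\delta(\epsilon+n^{-1/2}),
\]
with $C'$ depending only on $\eta$. Finally, all candidates are bad with probability at most $\delta^{K+1}\le\delta n^{-1/2}$, and we always have $X\le1$.

\emph{Part (b).} Apply Theorem \ref{thm:lottery} with parameter $\beta:=\eta/5$, and set $a_k(d):=\min\{r_k,(1-3\beta)\epsilon(d,k)\}$. The menu $\mathcal M_k$ contains the point mass at $a_k(1/k)$. For each power of two $d\in[\frac1k,\frac12]$ it also contains the lottery that equals $r_k$ with probability $d/8$ and $a_k(d)$ otherwise.

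Given $\delta$ and $n$, write $\epsilon=\epsilon(\delta,n)$ and set $s:=2\beta\epsilon$ and $t:=(1-2\beta)\epsilon$. Then $e^{-ns/\beta}\le\delta^2\le\delta/2$. For $k\ge(1-\beta)n$ and $d\ge\delta$ we have $a_k(d)\le(1-3\beta)\epsilon/(1-\beta)\le t$. If $\delta<1/k$, we choose the point mass as $\nu_k$, and the bracket in Theorem \ref{thm:lottery}(a) is zero. Otherwise we choose the lottery with $d\in[\delta,2\delta)$, and the bracket is at most $d/8+k^{-3}\le\delta/2$. So the problem admits $\epsilon$.

Let $r:=r_n/16$, and let $m$ be the minimum in the statement. The point mass in $\mathcal M_n$ has mean at least $(1-3\beta)(m-r/n)$. The lottery with index $d$ has mean $a_n(d)+(r_n-a_n(d))d/8$. This is at least $r$ if $a_n(d)\ge r_n/2$, and at least $(1-3\beta)\epsilon(d,n)+dr$ otherwise. By \eqref{eq:mean} we get $\Gamma(n)\ge(1-4\beta)m-o(1/n)$. The claim follows, as $m\ge\frac{\ln2}{n}$ for large $n$.
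\end{proof}

\paragraph{Simple Example}
Let $\epsilon(\delta,n)=\frac1{\delta n}$. For $n\ge4/B$ the right hand side of \eqref{eq:tuned} equals $2\sqrt{B/n}-1/n$. For $c=1$ this is exactly the bound that \citet{mey} obtains. For bounded problems, Theorem \ref{thm:bounded}(a) with $\delta=n^{-1/4}$ gives $O(n^{-3/4})$, and part (b) gives a distribution-free problem with $\Gamma(n)=\Omega(n^{-3/4}(\ln n)^{-1/4})$. In contrast, the integral in \eqref{eq:uniform} is $O(\frac{\ln n}{n})$, and with $B=1$ that bound also holds for all bounded problems that admit $\epsilon$ uniformly. So the minimax risk can be polynomially larger than the integral of the minimax quantiles. The next theorem completes the first column of the table.

\begin{theorem}\label{thm:simple}
Let $\epsilon(\delta,n)=\frac{1}{\delta n}$.
\begin{enumerate}
\item[(a)] There is a bounded distribution-free problem that admits $\epsilon$ uniformly and has $\Gamma(n)=\Omega(\frac{\ln n}{n})$.
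\item[(b)] There is a proper binary classification problem with the zero-one loss that admits $\epsilon$ and has $\Gamma(n)=\Omega(n^{-3/4})$.
\end{enumerate}
\end{theorem}
\begin{proof}
\emph{Part (a).} Use Theorem \ref{thm:lottery} with $\eta=\frac12$. The only lottery at scale $k$ is the law of $\min\{r_k,\frac{1}{16kV}\}$, with $V$ uniform on $(0,1)$. Its mean is at least $\frac{\ln(16kr_k)}{16k}$, so \eqref{eq:mean} gives the lower bound. For $\delta<1/n$ the high-probability bound is trivial. Otherwise take $s=t=\frac1{2\delta n}$. Then $e^{-ns/\eta}=e^{-1/\delta}\le\delta/2$, and for $k\ge n/2$ both $\nu_k((t,\infty))\le\frac1{16kt}$ and $k^{-3}$ are at most $\delta/4$.

\emph{Part (b).} The feature consists of a sequence $x\in\{0,1\}^{\mathbb N}$ and a \emph{hint}. The label is always $0$, and classifier $j\in\mathbb N$ predicts $x_j$. At scale $k\ge2$ set $\Delta:=1/(4\sqrt k)$. A \emph{ticket} is either the symbol $*$ or a triple $(a,t,w)$, where $a\in[\frac1{2k},\Delta)$ is a power of two, $t\in[k-1]$ and $w\in[W_k]$. We choose $W_k$ below. Each ticket owns a fixed block of $2\cdot3^k$ classifiers, and the blocks of one scale are disjoint. A \emph{configuration} marks one classifier in each block and declares some tickets other than $*$ \emph{void}.

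Set $\theta_j:=0$ for the marked classifier of $*$, $\theta_j:=a$ for the marked classifier of a non-void ticket $(a,t,w)$, and $\theta_j:=\Delta$ for all other $j$. The $x_j$ are independent with means $\frac12+\theta_j$, so $\theta_j$ is the excess risk of $j$. Independently draw a \emph{rank} $t\in\{0,\dots,k-1\}$ and $w\in[W_k]$ uniformly. The hint reveals $(k,t,w)$. If $t=0$ it also names the marked classifier of $*$, and otherwise it names the marked classifiers of the tickets $(a,t,w)$ for all $a$. Let $\pi_{a,t}:=\min\{\frac12,\frac{t}{4ak}\}$. The family $\mathcal P$ consists of the configurations, at any scale, in which for each $(a,t)$ at most a fraction $2\pi_{a,t}$ of the tickets $(a,t,w)$ is void.

We first show that this problem admits $\epsilon=\frac{1}{\delta n}$. The smallest observed rank $t_{\min}$ has mean $\sum_{t=1}^{k-1}(1-t/k)^n\le k/n$. If $t_{\min}=0$, the learner outputs the optimal classifier. This suffices if $\epsilon\le1/k$, as then $P(t_{\min}\ge1)\le k/n\le\delta$. If $\epsilon\ge\Delta$, any output will do. In the remaining case the learner takes the power of two $a\in(\epsilon/2,\epsilon]$, and outputs the classifier named for $a$ by the first hint of rank $t_{\min}$. The index $w$ of this hint is uniform and independent of $t_{\min}$. So the ticket is void with probability at most $\E[t_{\min}]/(2ak)\le\frac1{2an}<\delta$.

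For the lower bound take $k=n$. Draw the marks uniformly and make each ticket $(a,t,w)$ void with probability $\pi_{a,t}$, all independently. Choose $W_n$ so large that the configuration lies in $\mathcal P$ with probability at least $1-1/n$. Then $\Gamma(n)$ is at least the Bayes risk minus $\Delta/n$. Given the sample, the blocks are independent. Suppose that no hint has rank $0$, which has probability $(1-1/n)^n\ge\frac14$. We bound the posterior mean of every $\theta_j$.

Consider a block that no hint names. Relative to the law in which all its $\theta_j$ equal $\Delta$, the likelihood of each position of the mark lies in $[(2/3)^n,2^n]$. So each position is marked with posterior probability at most $\frac12$, and the posterior mean is at least $\Delta/2$. Unmarked classifiers of named blocks, and classifiers outside all blocks, have $\theta_j=\Delta$. A named classifier with $a\ge n^{-3/4}$ has $\theta_j\ge n^{-3/4}$.

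This leaves the named classifiers $j$ with $a<n^{-3/4}$. Let $\Lambda$ be the likelihood ratio of void against non-void for the $n$ observed values of $x_j$. The ticket is void with posterior probability at least $\frac12\min\{1,\pi_{a,t}\Lambda\}$. Given the hints and the configuration, $\ln\Lambda$ is a sum of $n$ independent terms of absolute value at most $4\Delta=n^{-1/2}$. Its mean is non-negative if the ticket is void. Otherwise the mean is at least $-n\Delta^2/(\frac14-\Delta^2)\ge-\frac13$, since relative entropy is bounded by the $\chi^2$-divergence. Hoeffding's lemma gives $\E[\Lambda^{-6}]\le e^{20}$. Each rank occurs on average once in the sample. So for $b\in(0,1)$ the probability that one of these classifiers has $\pi_{a,t}\Lambda<bn^{-1/4}$ is at most
\[
e^{20}b^6\sum_{a<n^{-3/4}}\ \sum_{t=1}^{n-1}\max\Big\{2n^{-1/4},\frac{4an^{3/4}}{t}\Big\}^6\le Cb^6 .
\]
Here $C$ is an absolute constant, as $a$ runs over $O(\ln n)$ powers of two. Fix $b$ with $Cb^6\le\frac18$. With probability at least $\frac18$ every $\theta_j$ then has posterior mean at least $bn^{-3/4}/8$. Hence $\Gamma(n)\ge bn^{-3/4}/64-\Delta/n$.
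\end{proof}
Part (b) restricts the family of distributions. For distribution-free problems our upper and lower bounds differ by the factor $(\ln n)^{1/4}$, and we do not know the exact order there.

\paragraph{Statistical Learning Example}
Let $\epsilon(\delta,n)=\frac{\ln(1/\delta)}{n}$. The bound \eqref{eq:uniform} is $O(1/n)$, while \eqref{eq:tuned} equals $(1+o(1))\frac{\ln n}{n}$. For bounded problems, Theorem \ref{thm:bounded}(a) with $\delta=n^{-1/2}$ gives $\Gamma(n)\le(\frac12+o(1))\frac{\ln n}{n}$. In part (b) of that theorem the infimum equals $\frac{1+\ln(nr)}{n}=(\frac12+o(1))\frac{\ln n}{n}$. So the logarithm that \citet{mey} loses can be halved, and no constant below $\frac12$ is valid for all distribution-free problems.

If we restrict the distributions, the two constant classifiers with the zero-one loss already attain this constant. For $\lambda\in(0,\frac14]$ set $\Delta:=\sqrt\lambda/\ln(1/\lambda)$, and let the feature be $(\lambda,m)$ with $m\in\{0,1\}$. Under $\mathbb P_\lambda^+$ we have $m=0$, and the label is $1$ with probability $\frac{1+\lambda}2$. Under $\mathbb P_\lambda^-$ we have $m=0$ with probability $e^{-\lambda}$, and independently the label is $1$ with probability $\frac{1-\Delta}2$. Let the learner output $0$ if $\lambda\le\epsilon(\delta,n)$ or if some example has $m=1$, and $1$ otherwise. Its excess risk exceeds $\epsilon(\delta,n)$ only under $\mathbb P_\lambda^-$ with $\lambda>\epsilon(\delta,n)$, and then with probability at most $e^{-\lambda n}<\delta$. So the problem admits $\epsilon$.

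Now take $\lambda=(\frac12-\eta)\frac{\ln n}{n}$ for a fixed $\eta\in(0,\frac12)$. As $\lambda+\Delta=o(n^{-1/2})$, the two laws of the $n$ labels have total variation distance $o(1)$. A learner that outputs $0$ with probability $\alpha$ under $\mathbb P_\lambda^+$ has expected excess risk $\alpha\lambda$ there, and at least $(1-\alpha-o(1))e^{-\lambda n}\Delta$ under $\mathbb P_\lambda^-$. Since $e^{-\lambda n}\Delta/\lambda\to\infty$, we get $\Gamma(n)\ge(1-o(1))\lambda$ for every such $\eta$.

\section{What In-Expectation Implies With High-Probability}
If $\E[X_+]\le\frac1n$, then Markov's Inequality gives $X\le\frac1{\delta n}$ with probability at least $1-\delta$. Boosting the confidence gives a learner with the slow rate $O(\sqrt{\ln(1/\delta)/n})$. Theorem \ref{thm:lottery} shows that, apart from logarithmic factors in the slow rate, the better of these two bounds is all one can get. We bound the positive part of $X$, so the example does not rely on a cancellation between positive and negative excess risks.

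\begin{theorem}\label{thm:markov}
There are a constant $b>0$ and a bounded distribution-free problem with the following properties. For every $n$ some learner has $\E[X_+]\le\frac1n$ for all $\mathbb P$. For all large $n$, all $\delta\le\frac14$ and every learner there is a $\mathbb P$ with
\[
P\Big(X>b\min\Big\{\frac1{\delta n},\frac1{\sqrt{n\ln n}}\Big\}\Big)>\delta .
\]
\end{theorem}
\begin{proof}
Use Theorem \ref{thm:lottery} with $\eta=\frac14$. Let $1/d_k$ be the largest power of two that divides $k$, and set $t_k:=\min\{r_k,\frac{1}{8kd_k}\}$. The only lottery at scale $k$ equals $t_k$ with probability $d_k$ and $0$ otherwise. Integrating part (a) with $s=t=x/2$ over $x\in[0,1]$ gives
\[
\E[X_+]\le\frac1{2n}+I\Big(k\ge\frac{3n}{4}\Big)\Big[\frac1{4k}+\frac1{k^3}\Big]\le\frac1n .
\]
For the lower bound we may assume $\delta\ge n^{-1/2}$, as the threshold is the same for all smaller $\delta$. Take the power of two $d\in[2\delta,4\delta)$ and an odd multiple $k\in[n,2n]$ of $1/d$. Then $d_k=d$ and $t_k\ge\min\{r_{2n},\frac1{64\delta n}\}$. Part (b) with $\psi(x)=I(x\ge t_k)$ yields
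\[
\sup_{\mathbb P}P(X\ge t_k-k^{-2})\ge\tfrac34d-k^{-2}>\delta ,
\]
and $k^{-2}<t_k/2$ for large $n$.
\end{proof}

This also limits the route through convex functions that \citet{mey} suggests. Take $\delta=n^{-1/2}$ in Theorem \ref{thm:markov}. For every non-decreasing $\phi\ge0$ and every learner we get
\[
\sup_{\mathbb P}\E[\phi(X_+)]\ge n^{-1/2}\,\phi\big(b/\sqrt{n\ln n}\big).
\]
For $\phi(x)=x^p$ with $p>1$ this is $n^{-(p+1)/2}$ up to a logarithmic factor, which is polynomially larger than $n^{-p}$. A bounded loss and an in-expectation bound for all distributions are thus not enough to control any higher moment at the same rate, whichever learner one uses.

\end{document}
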